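# Hidden Fixed Weights in Multi-objective Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the convex constraints and the preferences that can be satisfied together with sublinear Pareto regret in adversarial multi-objective multi-armed bandit. Every learner with sublinear Pareto regret has a hidden weight vector that does not depend on the rewards. All guarantees of these two kinds that the learner provides are also provided by one scalar bandit algorithm run on that weighted sum. In particular, a continuous preference that respects the Pareto order, possibly incomplete or intransitive, admits no-regret learning if and only if it is contained in a single linear order. The proof is an attack that applies to every algorithm with small Pareto regret: a reward prefix locks it into maximizing one weighted sum. For $D$ objectives, accuracy $\varepsilon$ and Pareto pseudo regret of order $\sqrt T$, the lock outlasts the prefix by a factor $T^{\Omega(\varepsilon^2/\log D)}$. A new full-information algorithm shows that this exponent is optimal up to an absolute constant.

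## 1 Introduction

In a multi-armed bandit (MAB), a player pulls one of $K$ arms in each of $T$ rounds and competes with the best fixed arm. In a multi-objective multi-armed bandit (MO-MAB), rewards are vectors in $[0,1]^D$ and a best arm need not exist. One remedy is to scalarize the rewards, which settles the trade-off among objectives in advance. Another is to require only that no arm beats the player in all objectives at once. Xu and Klabjan (2023) formalize the second option for adversarial rewards through Pareto regret and Pareto pseudo regret.

These regrets appear to leave the trade-off open. One might hope to use the freedom to protect several objectives, to satisfy fairness constraints, or to compete under a nonlinear preference. However, the known minimax optimal algorithms optimize one coordinate chosen before play (Xu and Klabjan, 2023; Guan and Xu, 2026b). This raises a basic question about the framework: *what can a learner with sublinear Pareto regret guarantee that a fixed linear scalarization cannot?*

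For two broad classes of guarantees, we prove that the answer is nothing. The first class consists of all closed convex constraints on the empirical distribution of arms and rewards. The second consists of all continuous comparisons between the average reward of the player and that of each arm. A family of such guarantees is compatible with sublinear Pareto regret exactly when, for one weight vector $w$, all of them are satisfied by playing a $w$-best arm in stationary environments. A bandit algorithm that observes only the weighted reward then attains the entire family, at rate $\sqrt T$ for Lipschitz guarantees. The result holds for every $K,D\ge2$ and for both versions of Pareto regret.

The weight is chosen before the rewards and serves all instances. It therefore cannot be read off a supporting hyperplane of a Pareto front, which changes with the instance. Nor must the learner itself have small weighted regret. We give a learner with Pareto pseudo regret $O(\sqrt T)$ whose worst-case regret is linear for every fixed weight.

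We find the weight by an attack. The adversary drives the regret vector of one arm to an extreme direction, where the learner has almost no room left. It then moves the regret vectors of all other arms to the same place. Afterwards the learner must follow a single weight, and we determine the exponent that governs how long this lasts.

Section 2 reviews related work and Section 3 gives the definitions. Section 4 establishes what a fixed weight achieves. Section 5 proves that no learner achieves more and analyzes the attack. Complete proofs are in the Appendix.

## 2 Literature Review

Drugan and Nowé (2013) introduce Pareto regret for stochastic MO-MAB. Later work in that setting treats nonlinear welfare (Busa-Fekete et al., 2017), gap dependence (Guan and Xu, 2026a) and balanced sampling of the Pareto set (Xu, 2026). For adversarial rewards, Xu and Klabjan (2023) bound Pareto regret by the regret in any coordinate. Guan and Xu (2026b) extend this bound to fixed weighted sums and obtain refined minimax rates. Jiang et al. (2023) study a related regret in online convex optimization. These results show that scalarization is sufficient. We prove a converse.

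Several particular multi-objective goals are known to be unattainable against an adversary. Examples concern risk-adjusted returns (Even-Dar et al., 2006), sample path constraints (Mannor et al., 2009) and the best target set in hindsight (Mannor et al., 2014). Some nonlinear goals are attainable when the reward matrices have special structure (Even-Dar et al., 2009), whereas we allow all matrices. Blackwell (1956) characterizes approachable convex targets, and Chzhen et al. (2021) apply his theory to fairness. The target of zero Pareto regret is not convex. For such targets, Spinat (2002) gives an implicit condition, the existence of a subset that satisfies Blackwell's half-space condition at all nearest points. Our use of an extreme regret vector is in that spirit, and our passage to blocks of rounds is in the spirit of Vieille (1992).

The closest structural result is due to Arunachaleswaran et al. (2024, Lemma 3.8). For a *given scalar utility*, the outcomes that can be induced against a no-swap-regret learner lie in the closed convex hull of those that can be induced against any no-regret learner. Section 4 uses swap regret in the same role. In our problem no utility is given, and the main task is to prove that one exists. The conclusion resembles the aggregation theorem of Harsanyi (1955). That theorem assumes an expected-utility social preference, while here linearity follows from learnability.

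Jun et al. (2018) attack specific stochastic bandit algorithms, and Xu and Klabjan (2023) extend their attack to Pareto UCB. Zhang and Wang (2026) attack the fairness of particular contextual bandit algorithms. Our attack uses no property of its target other than the Pareto regret bound.

## 3 Preliminaries

### 3.1 Notation

Fix $K,D\ge2$. We write $\Delta_K,\Delta_D$ for probability simplices, $\mathbf 1$ for the all-ones vector, $e_d$ for a unit vector, and $\succeq$ for coordinatewise inequality. A *weight* is an element of $\Delta_D$.

The rewards of round $t$ form a matrix $M_t\in\mathcal M=[0,1]^{K\times D}$, whose row $M_t^i$ belongs to arm $i$. The adversary is oblivious and chooses a sequence $h=(M_1,\dots,M_n)$ of length $|h|=n\le T$.

A *policy* for horizon $T$ chooses the arm $a_t$ as a measurable function of $M_1,\dots,M_{t-1}$ and an independent random seed. This includes bandit policies, so our lower bounds hold even with full information. A *learner* is a sequence of policies, one for each horizon.

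### 3.2 Pareto Regret and Other Criteria

#### 3.2.1 Regret

The *outcome* of play on $h$ is the random empirical distribution
$$\nu(h)=\frac1{|h|}\sum_{t\le|h|}\delta_{(a_t,M_t)} .$$
It belongs to the space $\mathcal P$ of probability measures on $[K]\times\mathcal M$. We equip $\mathcal P$ with the Wasserstein distance $W_1$ of the metric $1\{a\ne a'\}+\|M-M'\|_\infty$, where the norm is entrywise. This makes $\mathcal P$ compact. The average rewards of arm $i$ and of the player are
$$u^i(\nu)=\int M^i\,d\nu(a,M),\qquad v(\nu)=\int M^a\,d\nu(a,M).$$
Let $\Psi_{\rm Par}(\nu)=\max_i\min_d\,(u^i_d(\nu)-v_d(\nu))$. For $|h|=T$, the Pareto regret and the Pareto pseudo regret are
$$R'_T=T\,[\Psi_{\rm Par}(\nu(h))]_+,\qquad \bar R'_T=T\,[\Psi_{\rm Par}(E\nu(h))]_+ .$$
This is the distance of Xu and Klabjan (2023), in the everywhere defined form of Guan and Xu (2026b). Exchanging the maximum and the minimum only increases it, so our lower bounds cover that variant too.

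A policy is *$B$-efficient* if $\bar R'_T\le B$ on every sequence of length $T$. Appending zero matrices changes no cumulative reward. Hence a bound on either Pareto regret at time $T$ also holds at all earlier times.

#### 3.2.2 Criteria

A *criterion* is a continuous function $\Psi:\mathcal P\to\mathbb R$, read as the requirement $\Psi\le0$. A learner *meets* $\Psi$ in the *pseudo sense* or in the *realized sense* if, respectively,
$$\sup_{1\le|h|\le T}|h|\,[\Psi(E\nu(h))]_+=o(T)\qquad\text{or}\qquad \sup_{1\le|h|\le T}|h|\,E[\Psi(\nu(h))]_+=o(T).\tag{1}$$
The requirement applies at all times up to $T$. For a policy that does not depend on $T$, it is the usual requirement of sublinear error. Sublinear worst-case $\bar R'_T$ or $E[R'_T]$ is equivalent to meeting $\Psi_{\rm Par}$ in the corresponding sense.

We call a criterion *regular* if it is of one of the following two types.

* **Convex criteria.** The set $\{\Psi\le0\}$ is convex. This covers every Blackwell approachability goal with a closed convex target and a continuous statistic of $(a_t,M_t)$. Examples are budget constraints, minimum shares of pulls, safety relative to a baseline, and lower bounds on a concave welfare.
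* **Comparison criteria.** Here $\Psi(\nu)=\max_i\psi(u^i(\nu),v(\nu))$ for a continuous $\psi:[0,1]^D\times[0,1]^D\to\mathbb R$. We read $\psi(u,v)>0$ as "$u$ is preferred to $v$". Every open relation has this form. Examples are Pareto regret, regret under any continuous scalarization, and regret under majority vote of the objectives.

#### 3.2.3 Best responses

Let $q$ be a distribution on $\mathcal M$ with mean $\bar q$. Arm $i$ is *$w$-best for $q$ with gap $\varepsilon$* if $w\cdot\bar q^{\,i}\ge w\cdot\bar q^{\,j}+\varepsilon$ for all $j\ne i$. When $\varepsilon=0$ we simply say *$w$-best*. Define
$$\mathcal B_w=\{\delta_i\otimes q:\ i\text{ is $w$-best for }q\}\subset\mathcal P .$$
A comparison criterion is nonpositive on $\mathcal B_w$ if and only if
$$w\cdot u\le w\cdot v\ \Longrightarrow\ \psi(u,v)\le0 .\tag{2}$$
Sufficiency is immediate. For necessity, use the matrix with first row $v$ and all other rows $u$.

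## 4 Upper Bounds with a Fixed Weight

We first identify what a fixed weight achieves. Algorithm 1 applies the swap regret reduction of Blum and Mansour (2007) to the weighted reward, with implicit exploration estimates (Neu, 2015). Its swap regret analysis is standard and is included for completeness. The algorithm observes only the number $w\cdot M_t^{a_t}$.

> **Algorithm 1: Multi-Objective with Fixed Weight (MO-FW)**
>
> Input: a weight $w$. Set $\gamma=\sqrt{\ln K/T}$. For $t=1,\dots,T$:
> 1. Form the stochastic matrix $Q_t$ with $Q_t(i,j)\propto\exp(-\gamma\sum_{s<t}p_{s,i}\hat c_{s,j})$ in each row $i$.
> 2. Find $p_t\in\Delta_K$ with $p_tQ_t=p_t$, and pull $a_t\sim p_t$.
> 3. Set $\hat c_{t,j}=1\{a_t=j\}\,(1-w\cdot M_t^{j})/(p_{t,j}+\gamma)$.

**Theorem 4.1.** *MO-FW with weight $w$ meets, in both senses, every regular criterion that is nonpositive on $\mathcal B_w$. If the criterion is $G$-Lipschitz, both suprema in (1) are at most $5GK\sqrt{T\ln K}$.*

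By (2), the theorem applies to $\Psi_{\rm Par}$ for every $w$, with $G=1$. The proof bounds the distance from the outcome to the convex hull of $\mathcal B_w$ by the swap regret.

## 5 Lower Bounds for All Learners

### 5.1 The Hidden Weight

Our main result is the converse of Theorem 4.1.

**Theorem 5.1.** *Suppose that a learner meets $\Psi_{\rm Par}$ in one of the two senses. Then there is a weight $w$, depending only on the learner and the sense, such that every criterion that the learner meets in that sense is nonpositive on $\mathcal B_w$.*

Together, the two theorems give an exact characterization.

**Theorem 5.2.** *For any family $\mathcal F$ of regular criteria, the following are equivalent.*

1. *Some learner has sublinear Pareto pseudo regret and meets all of $\mathcal F$ in the pseudo sense.*
2. *Some learner has sublinear expected Pareto regret and meets all of $\mathcal F$ in the realized sense.*
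3. *For some weight $w$, every member of $\mathcal F$ is nonpositive on $\mathcal B_w$.*
4. *For some weight $w$, MO-FW has the properties in both 1 and 2.*

Thus neither adapting the trade-off to the data nor observing all reward vectors enlarges the set of achievable families. Moreover, every weight is needed. By (2), the criterion with $\psi(u,v)=w\cdot(u-v)$ is nonpositive on $\mathcal B_{w'}$ only when $w'=w$. The maximal achievable families are therefore in bijection with $\Delta_D$.

The first consequence identifies the learnable refinements of the Pareto order.

**Corollary 5.3.** *Let $\psi$ be continuous, with $\psi(u,v)>0$ whenever $u_d>v_d$ for all $d$. Its comparison criterion can be met, in either sense, if and only if some weight $w$ satisfies*
$$\psi(u,v)>0\ \Longrightarrow\ w\cdot u>w\cdot v .$$
*In particular, let $V$ be a continuous scalarization that strictly increases when all coordinates do. Then $V$ admits no-regret learning if and only if it is an increasing function of one weighted sum.*

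This excludes the minimum, the Nash product and every generalized Gini index with unequal coefficients. The next two corollaries explain the special role of single-coordinate algorithms.

**Corollary 5.4.** *Let $J_1,\dots,J_m$ be nonempty sets of objectives. The Pareto regrets computed on these sets can be simultaneously sublinear, in either sense, if and only if one objective belongs to all of the sets.*

**Corollary 5.5.** *Let a policy that does not depend on $T$ have sublinear Pareto pseudo regret, and let $\bar R^d_T$ be its ordinary pseudo regret in coordinate $d$. For all coordinates except at most one,*
$$\limsup_{T\to\infty}\ \sup_{|h|=T}\bar R^d_T/T=1 .$$

The value $1$ is the worst possible. By comparison, running a no-regret algorithm on a uniformly random coordinate gives at most $1-1/D$ in every coordinate.

### 5.2 An Attack on Every Efficient Policy

Theorem 5.1 rests on a finite-horizon attack. For $\varepsilon\in(0,1]$ and $c_0=10^{-5}$, put
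$$n_0=B+4+\frac{\ln T}{\varepsilon},\qquad \Gamma=\frac{c_0\,\varepsilon^2}{\ln(D/\varepsilon)}\Big(\frac{T}{n_0}\Big)^{c_0\varepsilon^2/\ln D}.\tag{3}$$
These quantities do not depend on $K$. We have not optimized $c_0$.

**Theorem 5.6.** *Suppose that $\Gamma\ge2$. For every $B$-efficient policy there are a weight $w$ and a deterministic prefix of length $L$, with $1\le L\le T/\Gamma$, such that the following hold.*

*(a) There is an integer $m$ with $\varepsilon L/(91\ln(D/\varepsilon))\le m\le L$ such that, on every continuation of length $m$, the pseudo regret on that continuation for the scalar rewards $w\cdot M_t^i$ is at most $\varepsilon m$.*

*(b) Let the continuation be i.i.d. from any $q$ for which some arm $i$ is $w$-best with gap $\varepsilon$. Then the expected number of pulls of other arms in rounds $L<t\le\Gamma L$ is at most $\varepsilon L$.*

The same prefix and weight serve all continuations. The attacker knows the policy, but needs no access to its seed, its pulls or the later environment. The theorem asserts that the prefix exists and makes no claim about the cost of computing it.

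**Remark.** Part (b) is also an attack on balanced sampling. Take $K=2$, $\varepsilon=1/4$ and a coordinate $d$ with $w_d\le1/2$. Arms with means $\mathbf 1-e_d$ and $e_d/2$ are both Pareto optimal. After the prefix is applied, the second receives at most $2L$ of the first $\lfloor\Gamma L\rfloor$ pulls in expectation.

### 5.3 Optimality of the Attack

A policy can escape the lock by slowly enlarging the set of weights that it is willing to use. Algorithm 2 does so with full information. Let
$$k=\Big\lceil\frac{\ln D}{32\varepsilon^2}\Big\rceil,\qquad j(t)=\Big\lceil\frac{k\ln t}{\ln T}\Big\rceil,\qquad \mathcal W_j=\Big\{w\in\Delta_D:\|w\|_2^2\le\frac{e^{16\varepsilon^2j}}D\Big\}.$$
With $\gamma=\sqrt{8\ln K/T}$ and $R=(R^1,\dots,R^K)$, define
$$P(R,w)=\frac1\gamma\ln\sum_ie^{\gamma\,w\cdot R^i},\qquad\theta_t=\frac{\ln K}\gamma+\frac{\gamma t}8+j(t).$$

> **Algorithm 2: Multi-Objective with Drifting Weight (MO-DW)**
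>
> Set $R_0=0$. For $t=1,\dots,T$:
> 1. Let $w_t$ be the lexicographically first minimizer of $P(R_{t-1},\cdot)$ on $\mathcal W_{j(t)}$.
> 2. If $P(R_{t-1},w_t)\le\theta_t$, let $x_t$ be uniform. Otherwise let $x_{t,i}\propto\exp(\gamma\,w_t\cdot R^i_{t-1})$.
> 3. Pull $a_t\sim x_t$, observe $M_t$, and set $R^i_t=R^i_{t-1}+M^i_t-\sum_ax_{t,a}M_t^a$.

**Theorem 5.7.** *Let $T\ge2$, $0<\varepsilon\le1/4$ and $D\ge16(K+2)^2$. MO-DW is $B$-efficient with $B=\sqrt{T\ln K/2}+k+1$. For every prefix of length $L\ge1$ and every weight $w^*$, there is a matrix $M$ with two properties:*

* *arm 1 is $w^*$-best for $M$ with gap $\varepsilon$;*
* *if $M$ is repeated after the prefix, MO-DW plays uniformly in all rounds $t\ge L\,T^{32\varepsilon^2/\ln D}$.*

Hence Theorem 5.6(b) cannot hold for this policy with a ratio larger than $T^{32\varepsilon^2/\ln D}+2$. For fixed $K,D,\varepsilon$ in this range and $B=\sqrt{T\ln K}$, the best ratio valid for all $B$-efficient policies is therefore
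$$T^{\Theta(\varepsilon^2/\ln D)}\qquad\text{as }T\to\infty .$$

Taking $L=1$ also shows that MO-DW has linear worst-case regret for every fixed weight. Theorem 5.2 says that this difference from scalarized algorithms yields no additional regular guarantee.

## 6 Conclusion

We have characterized the regular guarantees that are compatible with sublinear Pareto regret. Although the definition of this regret contains no scalarization, choosing a maximal family of such guarantees amounts to choosing one weight vector. Table 1 summarizes the results.

| Question | Earlier work | This paper |
|---|---|---|
| Fixed linear scalarization | Sufficient for Pareto regret | Attains every compatible regular family |
| Other preferences | Impossibility for particular goals | Exact condition for open relations containing strict dominance in all coordinates |
| Attacks | Particular algorithms | Every efficient policy, with an exponent of optimal order |

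*Table 1: Comparison with earlier work.*

Two questions remain open. One is whether Theorem 5.7 holds with bandit feedback. The other concerns the mixed case, in which Pareto regret is realized but the other criteria hold only in expectation. Drawing the weight at random helps there, and we do not know whether that is the only additional freedom.

## 7 Appendix

We repeatedly use Hoeffding's lemma: if $X$ lies in an interval of length $a$, then $\ln Ee^X\le EX+a^2/8$.

### 7.1 Proofs of the results in Section 4

**Lemma 7.1.** *Let $\Psi,\Psi'$ be criteria with $\{\Psi\le0\}\subseteq\{\Psi'\le0\}$. A learner that meets $\Psi$ also meets $\Psi'$ in the same sense.*

*Proof.* Fix $\delta>0$. On the compact set $\{\Psi'\ge\delta\}$, the function $\Psi$ is bounded below by a positive number. Since $\Psi'$ is bounded, $[\Psi']_+\le\delta+G_\delta[\Psi]_+$ for some finite $G_\delta$. Substitute this in (1) and let $\delta\to0$. ∎

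Define the normalized swap regret
$$\mathrm{Sw}_w(\nu)=\sum_i\max_j\int1\{a=i\}\,w\cdot(M^j-M^i)\,d\nu(a,M).$$
It is nonnegative, continuous and convex. Let $O_i$ be the matrix whose row $i$ is $\mathbf 1$ and whose other rows are zero.

**Lemma 7.2.** *If a regular criterion $\Psi$ is nonpositive on $\mathcal B_w$, then it is nonpositive on $\{\mathrm{Sw}_w=0\}$. If it is also $G$-Lipschitz, then $\Psi\le G\,\mathrm{Sw}_w$ on $\mathcal P$.*

*Proof.* Write $\nu=\sum_ip_i\,\delta_i\otimes q_i$, omitting terms with $p_i=0$. Put $\alpha_i=\max_jw\cdot(\bar q_i^{\,j}-\bar q_i^{\,i})\in[0,1]$. Then $\mathrm{Sw}_w(\nu)=\sum_ip_i\alpha_i$.

If this sum vanishes, $\nu$ is a convex combination of members of $\mathcal B_w$, which settles convex criteria. In that case also $w\cdot u^j(\nu)\le w\cdot v(\nu)$ for every $j$, so (2) settles comparison criteria.

For general $\nu$, transport each $q_i$ by the map $M\mapsto(1-\alpha_i)M+\alpha_iO_i$. Afterwards the weighted advantage of any other arm over $i$ is at most $(1-\alpha_i)\alpha_i-\alpha_i\le0$. The resulting measure $\nu'$ satisfies $\mathrm{Sw}_w(\nu')=0$ and $W_1(\nu,\nu')\le\sum_ip_i\alpha_i$. ∎

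**Lemma 7.3.** *MO-FW satisfies $|h|\,E\,\mathrm{Sw}_w(\nu(h))\le5K\sqrt{T\ln K}$ for $1\le|h|\le T$.*

*Proof.* Put $c_{t,j}=1-w\cdot M^j_t$. All sums over $t$ run up to $|h|$. Row $i$ of $Q_t$ runs exponential weights on the nonnegative losses $p_{t,i}\hat c_t$. Thus for every $j$,
$$\sum_tp_{t,i}\Big(\sum_aQ_t(i,a)\hat c_{t,a}-\hat c_{t,j}\Big)\le\frac{\ln K}\gamma+\frac\gamma2\sum_{t,a}p_{t,i}^2Q_t(i,a)\hat c_{t,a}^2 .$$
Sum over $i$, allowing $j$ to depend on $i$. Use $p_tQ_t=p_t$, the bound $p_{t,a}\hat c_{t,a}\le1$, and the identity $\sum_ap_{t,a}\hat c_{t,a}=c_{t,a_t}-\gamma\sum_a\hat c_{t,a}$. This gives
$$|h|\,\mathrm{Sw}_w(\nu(h))\le\frac{K\ln K}\gamma+\frac{3\gamma}2\sum_{t,a}\hat c_{t,a}+\sum_i\max_jA_{ij}+\sum_i\max_jA'_{ij},$$
where
$$A_{ij}=\sum_tp_{t,i}(\hat c_{t,j}-c_{t,j}),\qquad A'_{ij}=\sum_t(p_{t,i}-1\{a_t=i\})\,c_{t,j}.$$

We have $E\hat c_{t,a}\le1$. With $z=\gamma p_{t,i}c_{t,j}/p_{t,j}$,
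$$\gamma p_{t,i}\hat c_{t,j}\le1\{a_t=j\}\frac z{1+z}\le\ln\big(1+z\,1\{a_t=j\}\big).$$
The conditional mean of $\exp(\gamma p_{t,i}\hat c_{t,j})$ is therefore at most $\exp(\gamma p_{t,i}c_{t,j})$. Hence $Ee^{\gamma A_{ij}}\le1$ and $E\max_jA_{ij}\le(\ln K)/\gamma$.

Each $A'_{ij}$ is a sum of martingale differences lying in intervals of length at most one. Hoeffding's lemma gives $E\max_jA'_{ij}\le\sqrt{T\ln K/2}$. The expectations of the four terms sum to at most $5K\sqrt{T\ln K}$. ∎

#### 7.1.1 Proof of Theorem 4.1

By Lemma 7.3 and convexity of $\mathrm{Sw}_w$, both suprema in (1) for the criterion $\mathrm{Sw}_w$ are at most $5K\sqrt{T\ln K}$. Lemmas 7.1 and 7.2 give the two claims. ∎

### 7.2 Proofs of the results in Section 5

We construct the attack in a slightly more general model, which is needed for Theorem 5.1. Let $\mathcal Q$ be the set of finitely supported distributions on $\mathcal M$, and identify each matrix with its point mass. Let the alphabet $\Sigma$ be either $\mathcal M$ or $\mathcal Q$.

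A *response map* assigns a vector $x(h)\in\Delta_K$ to every nonempty word $h$ over $\Sigma$ of length at most $T$. The response may depend on the last letter. Its regret vectors are
$$R^i(q_1\cdots q_n)=\sum_{t=1}^n\sum_jx_j(q_1\cdots q_t)\,(\bar q_t^{\,i}-\bar q_t^{\,j})\in\mathbb R^D .$$
The map is *$B$-efficient* if $\min_dR^i_d(h)\le B$ for all $i$ and all $|h|\le T$. A $B$-efficient policy gives such a map over $\mathcal M$, with $x(h)$ the law of $a_{|h|}$.

**Lemma 7.4 (Pinning).** *Let a response map be $B$-efficient with $B\ge0$, and suppose that $\Gamma\ge2$ in (3). There are a weight $w$, a word $h$ of length $L\le T/\Gamma$, and a scale $\sigma$ with*
$$500n_0/\varepsilon^2\le\sigma\le L\le91\,\sigma\ln(D/\varepsilon)$$
*that have the following property. For every arm $i$ and every word $g$ with $L+|g|\le\Gamma L$, the vector $\rho=R^i(hg)-R^i(h)$ satisfies*
$$w\cdot\rho\le\frac{\varepsilon^2\sigma}{32}+\frac{\|\rho\|_\infty^2}{2\sigma}.\tag{4}$$

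*Proof.* Set
$$\eta=\frac{\varepsilon^2}{500},\qquad\ell=1+\ln\frac D\eta,\qquad\kappa=\Big\lceil\frac{1+\ln D}\eta\Big\rceil,\qquad\Lambda=\Big(\frac T{n_0}\Big)^{1/\kappa}.$$
The assumption $\Gamma\ge2$ implies $T>n_0$. Since $\ell\le13\ln(D/\varepsilon)$ and $\kappa\le1300\ln D/\varepsilon^2$, we have
$$\Lambda\ge7\ell\,\Gamma/\eta.\tag{5}$$

We use the soft minimum $f(z)=-\ln\big(\frac1D\sum_de^{-z_d}\big)$. It is nondecreasing in each coordinate, and
$$f(z+a\mathbf 1)=f(z)+a,\qquad\min_dz_d\le f(z)\le\min_dz_d+\ln D .$$
Put $U^i(h)=R^i(h)-(B+4)\mathbf 1$. By efficiency, $\min_dU^i_d(h)\le-4$ for all $i$ and $|h|\le T$.

*Step 1: an extreme direction.* For real $n\in[n_0,T]$, define
$$F(n)=\sup\{f(U^i(h)/s):\ i\in[K],\ |h|\le n,\ 0<s\le n\}.$$
The function $F$ is nondecreasing and at most $\ln D$. The empty word with $s=n$ gives $F(n)\ge-1$. By the pigeonhole principle, some $n\in\{n_0,n_0\Lambda,\dots,n_0\Lambda^{\kappa-1}\}$ satisfies $F(\Lambda n)\le F(n)+\eta$. Fix this $n$.

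Choose an arm $i_0$, a word $h_0$ with $|h_0|\le n$, and $s_0\in(0,n]$ such that $\zeta^0=U^{i_0}(h_0)/s_0$ satisfies $f(\zeta^0)\ge F(n)-\eta$. Then
$$-2\le f(\zeta^0)\le\min_d\zeta^0_d+\ln D\le\ln D-4/s_0 .$$
Consequently $s_0\ge4/\ell$ and $\zeta^0_d\ge-2-\ln D$ for all $d$.

Truncate by setting $\zeta_d=\min\{\zeta^0_d,\ln(D/\eta)\}$. Then $\|\zeta\|_\infty\le\ell-1$ and $U^{i_0}(h_0)\succeq s_0\zeta$. Since $f(\zeta^0)\le\ln D$,
$$e^{-f(\zeta)}\le e^{-f(\zeta^0)}+\eta/D\le(1+\eta)\,e^{-f(\zeta^0)} .$$
Thus $f(\zeta)\ge f(\zeta^0)-\eta\ge F(\Lambda n)-3\eta$. In other words,
$$f(U^i(h')/s)\le f(\zeta)+3\eta\qquad\text{for all }i,\quad|h'|\le\Lambda n,\quad0<s\le\Lambda n.\tag{6}$$

*Step 2: moving other arms in this direction.* Let $I\subset[K]$ be nonempty. Suppose that a word $h'$ satisfies
$$U^i(h')\succeq s(\zeta-\delta\mathbf 1)\quad\text{for all }i\in I,$$
where $4/\ell\le s\le\Lambda n$, $\delta\ge0$ and $\delta'=2\delta+3\eta\le1$. Let $\tau>0$ and $r=\lceil\ell\tau\rceil$, with $|h'|+r\le\Lambda n$.

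We claim that there are an extension $h''$ of $h'$ by $r$ letters and a number $y\in[0,s/2]$ such that
$$U^i(h'')-U^i(h')=\begin{cases}-y\,(\zeta-\delta'\mathbf 1),&i\in I,\\ (\tau-y)(\zeta-\delta'\mathbf 1),&i\notin I.\end{cases}\tag{7}$$

Let $z=(\tau/r)(\zeta-\delta'\mathbf 1)\in[-1,1]^D$. Append $r$ copies of the matrix whose rows in $I$ are $[-z]_+$ and whose other rows are $[z]_+$. Let $y_t$ be $\tau/r$ times the total response mass placed outside $I$ in the first $t$ appended rounds. Then (7) holds with $y=y_r$, and it remains to bound $y_r$.

The increments of $y_t$ are at most $1/\ell\le s/4$. If $y_r>s/2$, then some $y_t$ lies in $(s/2,s)$. At that time, for $i\in I$,
$$U^i\succeq(s-y_t)(\zeta-\delta\mathbf 1)+y_t(\delta+3\eta)\mathbf 1 .$$
It follows that
$$f\Big(\frac{U^i}{s-y_t}\Big)\ge f(\zeta)-\delta+\frac{y_t}{s-y_t}(\delta+3\eta)>f(\zeta)+3\eta .$$
This contradicts (6) and proves the claim.

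*Step 3: aligning all arms.* We apply Step 2 twice, each time with $\tau\le3n/\eta$. All lengths are then at most $n+2(3\ell n/\eta+1)\le7\ell n/\eta$, and all scales are at most $3n/\eta$. By (5), both are below $\Lambda n$.

First apply it to $h_0$ with $I=\{i_0\}$, $s=s_0$, $\delta=0$ and $\tau=3n/\eta$. We obtain a word $h_1$ and a number $y\le s_0/2$. Put
$$s_1=s_0-y\in(0,n],\qquad s_2=3n/\eta-y\in[2n/\eta,\,3n/\eta].$$
Every arm satisfies $U^j(h_0)\succeq-2n\mathbf 1\succeq-\eta s_2\mathbf 1$. Hence (7) gives
$$U^{i_0}(h_1)\succeq s_1\zeta,\qquad U^j(h_1)\succeq s_2(\zeta-4\eta\mathbf 1)\quad(j\ne i_0).$$

Next apply it to $h_1$ with $I=[K]\setminus\{i_0\}$, $s=s_2$, $\delta=4\eta$ and $\tau=s_2-s_1$. Now $\delta'=11\eta$. We obtain a word $h$ and a number $y'\le s_2/2$. Put
$$\sigma=s_2-y'=s_1+(\tau-y')\in[n/\eta,\,3n/\eta].$$
Both cases of (7) yield
$$U^i(h)\succeq\sigma(\zeta-11\eta\mathbf 1)\qquad\text{for every }i\in[K].\tag{8}$$
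The length $L=|h|$ lies in $[3\ell n/\eta,\,7\ell n/\eta]$. This gives the stated bounds on $\sigma$. With (5), it also gives $\Gamma L\le\Lambda n\le T$.

*Step 4: the weight.* Let $w_d\propto e^{-\zeta_d}$. By (8), monotonicity of $f$, and (6) applied to $hg$,
$$-\ln\sum_dw_de^{-\rho_d/\sigma}=f(\zeta+\rho/\sigma)-f(\zeta)\le14\eta\le\frac{\varepsilon^2}{32}.$$
By Hoeffding's lemma, the left side is at least $w\cdot\rho/\sigma-\|\rho\|_\infty^2/(2\sigma^2)$. This proves (4). ∎

For a fixed arm $i$ and a continuation of $h$, let $N_t$ be the total response mass on arms other than $i$ in the first $t$ rounds of the continuation. Let $S_t$ be the increase of $w\cdot R^i$ in those rounds.

**Lemma 7.5.** *In the setting of Lemma 7.4, suppose that $N_t>\varepsilon\sigma/4$ for some $t\le(\Gamma-1)L$. At the first such $t$, we have $S_t\le3\varepsilon N_t/8$.*

*Proof.* Since $\varepsilon\sigma\ge4$, at that time $N_t\le\varepsilon\sigma/4+1\le\varepsilon\sigma/2$. Also $\|\rho\|_\infty\le N_t$, because playing $i$ does not change $R^i$. The two terms on the right of (4) are thus at most $\varepsilon N_t/8$ and $\varepsilon N_t/4$. ∎

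#### 7.2.1 Proof of Theorem 5.6

Apply Lemma 7.4 to the response map of the policy.

(a) Let $m=\lceil\varepsilon\sigma\rceil$. It lies in the stated range and is at most $3\varepsilon\sigma/2$. Since $\|\rho\|_\infty\le m$, inequality (4) gives $w\cdot\rho\le\varepsilon m/32+3\varepsilon m/4\le\varepsilon m$ for every arm.

(b) For a policy, $b_t=N_t-N_{t-1}\in[0,1]$ is determined by the earlier matrices. Given those matrices, $S_t-S_{t-1}$ lies in $[-b_t,b_t]$ and has mean at least $\varepsilon b_t$. Hoeffding's lemma and $b_t^2\le b_t$ show that
$$Z_t=\exp(\varepsilon^2N_t/2-\varepsilon S_t)$$
is a nonnegative supermartingale with $Z_0=1$.

Lemma 7.5 holds for every realization of the continuation. If $N_t$ exceeds $\varepsilon\sigma/4$, then at the first such time
$$\ln Z_t\ge\varepsilon^2N_t/8>\varepsilon^3\sigma/32\ge\ln T .$$
By the maximal inequality for nonnegative supermartingales, this has probability at most $1/T$. The expected number of pulls of other arms is therefore at most $\varepsilon\sigma/4+1\le\varepsilon L$. ∎

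#### 7.2.2 Proof of Theorem 5.1

We first remove the randomness and the $o(T)$ errors. For a response map over $\mathcal Q$ and a word $g=q_1\cdots q_n$, define
$$\nu_x(g)=\frac1n\sum_{t=1}^nx(q_1\cdots q_t)\otimes q_t\in\mathcal P .$$

**Lemma 7.6.** *Fix a learner and one of the two senses. There is a response map $x$, defined on all finite nonempty words over $\mathcal Q$, such that $\Psi(\nu_x(g))\le0$ for every such word $g$ and every criterion $\Psi$ that the learner meets in that sense.*

*Proof.* The response maps form a product of simplices, which is compact by Tychonoff's theorem. Each constraint $\Psi(\nu_x(g))\le\delta$ defines a closed subset. By the finite intersection property, it suffices to satisfy these constraints for one $\delta>0$, finitely many criteria, and a finite set $\mathcal G$ of words. We may assume that $\mathcal G$ contains all nonempty prefixes of its members. Let $m$ be the largest length in $\mathcal G$, and let $N=\lfloor T/m\rfloor$ for a large $T$.

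For each $g\in\mathcal G$, independently draw a block of $N$ i.i.d. matrices from the last letter of $g$. Let $H(g)$ be the concatenation of the blocks of the successive nonempty prefixes of $g$, ending with that of $g$. Run the horizon-$T$ policy on every $H(g)$ with the same independent seed.

In the realized sense, let $y_t=e_{a_t}$. In the pseudo sense, let $y_t$ be the mean of $e_{a_t}$ over the seed. In both cases $y_t$ is determined by the seed and the matrices before round $t$. In particular, different runs agree on their common prefixes. Define $x(g)$ as the average of $y_t$ over the last block of $H(g)$, and define $x$ arbitrarily outside $\mathcal G$.

Consider a block drawn from $q$, an arm $i$, and a matrix $M$ in the support of $q$. The quantity
$$\frac1N\sum_{t\text{ in the block}}y_{t,i}\,\big(1\{M_t=M\}-q(M)\big)$$
is an average of bounded martingale differences, and its second moment is at most $1/N$. There are finitely many such quantities, and their number does not depend on $T$. Hence the distance between $\nu_x(g)$ and
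$$\hat\nu(g)=\frac1{N|g|}\sum_{t\le N|g|}y_t\otimes\delta_{M_t}$$
tends to zero in probability as $T\to\infty$.

Conditionally on the blocks, $H(g)$ is a deterministic sequence and $\hat\nu(g)$ is exactly the argument of $\Psi$ in (1). Thus $E[\Psi(\hat\nu(g))]_+\le o(T)/N\to0$. By uniform continuity of the criteria, all the required constraints hold with probability tending to one. Some realization therefore satisfies them. ∎

*Proof of Theorem 5.1.* Take $x$ from Lemma 7.6. Since $|g|\,\Psi_{\rm Par}(\nu_x(g))=\max_i\min_dR^i_d(g)$, this map is $0$-efficient for every horizon.

For each integer $m\ge1$, apply Lemma 7.4 with $B=0$, $\varepsilon=1/m$, and a horizon so large that $\Gamma\ge m+1$. We obtain a word $h_m$ of length $L_m$ and a weight $w_m$. Pass to a subsequence along which $w_m$ converges to a weight $w$.

Let $\Psi$ be any criterion that the learner meets in the given sense. Let $q\in\mathcal Q$ have a unique $w$-best arm $i$. For large $m$ in the subsequence, $i$ is $w_m$-best for $q$ with gap $1/m$. Extend $h_m$ by $mL_m$ copies of the letter $q$, and call the result $g_m$.

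Along this continuation, $S_t\ge N_t/m$ holds deterministically. Lemma 7.5 then shows that $N_t$ never exceeds $\varepsilon\sigma/4\le L_m$. So $\nu_x(g_m)$ is within total variation distance $2/(m+1)$ of $\delta_i\otimes q$. Since $\Psi(\nu_x(g_m))\le0$, continuity gives $\Psi(\delta_i\otimes q)\le0$.

Finally, such outcomes are dense in $\mathcal B_w$. Indeed, if $i$ is $w$-best for an arbitrary $q$, the map $M\mapsto(1-\alpha)M+\alpha O_i$ gives it gap $\alpha$. Rounding to a sufficiently fine finite grid keeps the gap positive, and we can let $\alpha\to0$. Hence $\Psi\le0$ on $\mathcal B_w$. ∎

#### 7.2.3 Proofs of Theorem 5.2 and Corollaries 5.3–5.5

*Theorem 5.2.* Each of statements 1 and 2 implies 3 by Theorem 5.1. Statement 3 implies 4 by Theorem 4.1, applied to $\mathcal F\cup\{\Psi_{\rm Par}\}$. Statement 4 implies 1 and 2. ∎

*Corollary 5.3.* By Lemma 7.1, a learner that meets the criterion also meets $\Psi_{\rm Par}$. Theorem 5.2 and (2) give the equivalence. For $\psi(u,v)=V(u)-V(v)$, condition (2) says that $V(u)$ is a nondecreasing function of $w\cdot u$. This function is strictly increasing because $V(a\mathbf 1)$ is strictly increasing in $a$. ∎

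*Corollary 5.4.* The Pareto regret on $J$ corresponds to $\psi_J(u,v)=\min_{d\in J}(u_d-v_d)$ and is at least the full Pareto regret. By padding with zero matrices, it is sublinear exactly when this criterion is met.

If $w$ is supported in $J$, then (2) holds for $\psi_J$. If $w_d>0$ for some $d\notin J$, then $u=w_d\mathbf 1$ and $v=e_d$ violate (2). By Theorem 5.2, the regrets can be simultaneously sublinear exactly when some weight is supported in $J_1\cap\dots\cap J_m$. ∎

*Corollary 5.5.* Let $w$ be the weight of Theorem 5.1. Suppose that the limit superior for coordinate $d$ is below some $a<1$. The policy then meets the comparison criterion with $\psi(u,v)=u_d-v_d-a$ in the pseudo sense.

For $u=e_d$ and $v=\mathbf 1-e_d$ we have $\psi(u,v)>0$. Thus (2) forces $w_d>1-w_d$, which can hold for at most one coordinate. ∎

#### 7.2.4 Proof of Theorem 5.7

*Efficiency.* We show by induction that
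$$\min_{w\in\mathcal W_{j(t)}}P(R_t,w)\le\theta_t+1.\tag{9}$$
In any round, $P(\cdot,w_t)$ increases by at most one. This proves (9) whenever the test in step 2 succeeds, which includes $t=1$. When the test fails, Hoeffding's lemma gives
$$P(R_t,w_t)-P(R_{t-1},w_t)=\frac1\gamma\ln\sum_ix_{t,i}\exp\Big(\gamma\,w_t\cdot\big(M^i_t-\textstyle\sum_ax_{t,a}M_t^a\big)\Big)\le\frac\gamma8 .$$
The sets $\mathcal W_j$ increase with $j$, so $P(R_{t-1},w_t)\le\theta_{t-1}+1$, and (9) follows.

For every weight $w$ we have $\max_i\min_dR^i_{T,d}\le P(R_T,w)$. The Pareto pseudo regret is therefore at most $\theta_T+1=\sqrt{T\ln K/2}+k+1$.

*Escape.* Since $1/k\le32\varepsilon^2/\ln D$, it suffices to treat the rounds $t\ge LT^{1/k}$. Let $j=j(L)$. If $j=k$, there are no such rounds, and we may take $M=O_1$.

Otherwise use (9) to choose $w\in\mathcal W_j$ with $P(R_L,w)\le\theta_L+1$. Since $j\le k-1$,
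$$\|w\|_2^2\le D^{-1/2}\le\frac1{4(K+2)} .$$

We use the vertex argument familiar from Beck and Fiala (1981). Let $\xi$ be a vertex of the nonempty polytope of vectors in $[-1,1]^D$ that satisfy the $K+2$ equations
$$\sum_dw_d\xi_d=0,\qquad\sum_dw_d^2\xi_d=0,\qquad\sum_dw_dR^i_{L,d}\,\xi_d=0\quad(i\in[K]).$$
At most $K+2$ coordinates have $|\xi_d|<1$. Their total weight is at most $\sqrt{K+2}\,\|w\|_2\le1/2$.

Define $w^{\pm}_d=w_d(1\pm4\varepsilon\xi_d)$. Both vectors are weights, and the equations give
$$\|w^\pm\|_2^2\le(1+16\varepsilon^2)\|w\|_2^2,\qquad P(R_L,w^\pm)=P(R_L,w).$$
In particular $w^\pm\in\mathcal W_{j+1}$. Moreover $\|w^+-w^-\|_1=8\varepsilon\sum_dw_d|\xi_d|\ge4\varepsilon$. One of the two, say $w'$, therefore satisfies $\|w'-w^*\|_1\ge2\varepsilon$.

Let $J=\{d:w^*_d>w'_d\}$, so that $\sum_{d\in J}(w^*_d-w'_d)\ge\varepsilon$. Let the first row of $M$ be the indicator vector of $J$, and let every other row be $(\sum_{d\in J}w'_d)\mathbf 1$. Then arm 1 is $w^*$-best with gap $\varepsilon$, while all arms have the same reward under $w'$. When $M$ is repeated, it follows that
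$$P(R_t,w')=P(R_L,w')\le\theta_L+1\qquad\text{for all }t\ge L .$$
For $t\ge LT^{1/k}$ we have $t>L$ and $j(t)\ge j+1$. Hence $w'\in\mathcal W_{j(t)}$ and $\theta_t\ge\theta_L+1$. The test in step 2 succeeds in every such round, so MO-DW plays uniformly. ∎
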